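# Minimal probabilistic reachable sets and exact ellipsoidal invariance conditions for linear systems with correlated disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable linear discrete-time systems are considered whose disturbance is known only through bounds on its second moments and on its correlation in time. Sufficient conditions given by Fiacchini and Alamo for this model are replaced by exact ones. All the probabilistic reachable sets are characterized, and the one of least volume is an ellipsoid obtained by convex optimization. For ellipsoids centered at the origin, a necessary and sufficient condition for probabilistic invariance is given. It reduces to a linear matrix inequality with one scalar parameter if the disturbance is uncorrelated, but it is coNP-hard to check in general. For arbitrary correlation bounds, a family of semidefinite programs with one scalar parameter provides invariant ellipsoids that are optimal, among centered ellipsoids, up to a dilation by 3.

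## 1 Introduction

Stochastic model predictive control enforces chance constraints by keeping the nominal prediction away from the constraint boundaries [7,13]. The required margin is dictated by probabilistic reachable and invariant sets of the prediction error, so any excess in their size is paid for in feasibility.

For white noise, probabilistic invariance was developed in [11]. The work [6] derives it from robust invariance with respect to a confidence ellipsoid of the disturbance. Later contributions treat uncertain models [16], saturations [8] and invariance of balls in terms of the worst-case conditional value-at-risk [10].

Disturbances correlated in time were addressed by Fiacchini and Alamo [2,3], with an application to predictive control in [1]. They condense the available information into one matrix, the correlation bound, which then replaces the covariance in the white-noise constructions. The resulting conditions are only sufficient. The disturbance model and the statement numbers quoted here are those of the preprint [2]. The journal version [3] also admits separate bounds on the mean, which are not treated.

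This paper determines what the second-moment information actually guarantees.

- The correlation bounds are characterized exactly when the bounds on the correlation coefficients form a positive semidefinite sequence (Proposition 1).
- All the probabilistic reachable sets are characterized, and the one of least volume is found (Proposition 2). Its volume can be smaller, by a factor approaching $n^{n/2}$ in dimension $n$, than that of every Chebyshev ellipsoid based on a common matrix bound.
- The Minkowski-sum reachable sets and the robust invariance condition of [2] remain valid with the correlation bound replaced by the bound on a single sample, whatever the correlation (Proposition 3 and Property 3).
- The main result concerns ellipsoids centered at the origin. Their probabilistic invariance is characterized exactly (Propositions 4 and 5). The exact test is coNP-hard (Proposition 6), but a convex design loses at most a factor 3, independent of the dimension, the dynamics and the correlation (Proposition 7).

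Some of the tools are classical. The sharpness of quadratic Chebyshev bounds goes back to [12]. Semidefinite formulations and extremal distributions for a random vector with given moments are in [15,17], and Properties 1 and 2 below are in that spirit. The determinant argument is that of Kiefer and Wolfowitz [9]. Covariance bounds for two vectors with bounded correlation appear in [5].

*Notation:* $\mathbb S^n$ is the set of symmetric $n\times n$ matrices, $\rho(A)$ the spectral radius and $\Sigma^+$ the pseudoinverse. The Euclidean norm is $|\cdot|$, and $\|v\|_\Gamma=(v^\top\Gamma v)^{1/2}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $\Gamma\succeq0$, let $\mathbb B(\Gamma,r)=\{\Gamma^{1/2}u:|u|^2\le r\}$, whose support function is $\sqrt r\|v\|_\Gamma$. For sets, $Y+Z$ is the Minkowski sum and $Y-Z=\{x:x+Z\subseteq Y\}$. The chi-squared distribution function of order $n$ is $\chi_n^2$. Throughout, $\epsilon\in(0,1)$.

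## 2 Correlation bound

The system under study is
$$x_{k+1}=Ax_k+w_k,\qquad x_k\in\mathbb R^n,\quad \rho(A)<1, \tag{1}$$
and $z_k=\sum_{i<k}A^{k-1-i}w_i$ denotes its solution from the origin. Fix $\tilde\Gamma\succ0$, $c_0=1$ and $c_l\in[0,1]$ for $l\ge1$. Let $\mathcal W$ be the class of all random sequences whose moments $\Gamma_{i,j}=\mathrm E\{w_iw_j^\top\}$ satisfy
$$\|\tilde\Gamma^{-1/2}\Gamma_{i,j}\tilde\Gamma^{-1/2}\|\le c_{|i-j|},\qquad\forall i,j\ge0. \tag{2}$$
Equivalently, $\Gamma_{i,j}\tilde\Gamma^{-1}\Gamma_{i,j}^\top\preceq c_{|i-j|}^2\tilde\Gamma$, a form preserved by linear changes of coordinates.

**Remark 1.** The model of [2] is the case
$$c_l^2=\min\{1,\alpha+\beta\gamma^l\},\qquad \alpha,\beta\ge0,\quad \gamma\in(0,1), \tag{3}$$
with $\tilde\Gamma$ scaled so that $\alpha+\beta\ge1$. The truncation at 1 is implied by the Cauchy–Schwarz inequality. Uncorrelated disturbances correspond to $c_l=0$ for $l\ge1$, and unrestricted correlation to $c_l\equiv1$.

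**Definition 1 (Correlation bound [2]).** A matrix $\Gamma_w$ is a correlation bound for a sequence if
$$\mathrm E\{z_{k+1}z_{k+1}^\top\}-A\,\mathrm E\{z_kz_k^\top\}A^\top\preceq\Gamma_w,\qquad\forall k\ge0. \tag{4}$$
It is a correlation bound for $\mathcal W$ if this holds for every sequence in $\mathcal W$.

### 2.1 Exact condition for a correlation bound

**Proposition 1.** *The matrix $\Gamma_w$ is a correlation bound for $\mathcal W$ if*
$$v^\top\Gamma_wv\ge\|v\|_{\tilde\Gamma}^2+2\|v\|_{\tilde\Gamma}\sum_{l\ge1}c_l\|(A^l)^\top v\|_{\tilde\Gamma},\qquad\forall v\in\mathbb R^n. \tag{5}$$
*If all the matrices $[c_{|i-j|}]_{i,j\le k}$ are positive semidefinite, as happens in (3) when $\alpha+\beta=1$, then (5) is also necessary.*

*Proof:* The quadratic form of the left side of (4) at $v$ is
$$v^\top\Gamma_{k,k}v+2\sum_{l=1}^kv^\top A^l\Gamma_{k-l,k}v,$$
and (2) bounds each term by the corresponding one in (5).

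For the converse, fix $k$ and $v$. Take zero-mean Gaussian scalars with $\mathrm E\{\xi_i\xi_j\}=c_{|i-j|}$, and unit vectors $u_l$ such that $u_l^\top\tilde\Gamma^{1/2}(A^l)^\top v=\|(A^l)^\top v\|_{\tilde\Gamma}$. Set $w_{k-l}=\xi_{k-l}\tilde\Gamma^{1/2}u_l$ for $0\le l\le k$, and $w_i=0$ for $i>k$. This sequence belongs to $\mathcal W$ and attains all the bounds with $l\le k$. Letting $k\to\infty$ gives (5).

Finally, if $\alpha+\beta=1$, then $c_l=|(\sqrt\alpha,\sqrt\beta\gamma^{l/2})|$ is nonnegative, nonincreasing and convex in $l$. Such sequences are positive semidefinite by Pólya's criterion. ∎

In particular, $\kappa\tilde\Gamma$ is always a correlation bound for $\mathcal W$, where
$$\kappa=1+2\sum_{l\ge1}c_l\|\tilde\Gamma^{-1/2}A^l\tilde\Gamma^{1/2}\|. \tag{6}$$
Proposition 1 of [2] uses $A^l\tilde\Gamma(A^l)^\top\preceq\varphi\eta^l\tilde\Gamma$ and a parameter $p\in(\eta,1)$ to obtain the constant
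$$1+\sum_{l\ge1}\big(p^l+(\alpha+\beta\gamma^l)\varphi\eta^lp^{-l}\big).$$
By the inequality of arithmetic and geometric means, this is never smaller than $\kappa$.

### 2.2 Attainable second moments

Even the best correlation bound discards information, so the whole set of attainable moments is retained in what follows. Let $G_k=[A^{k-1},\dots,A,I]$ and
$$\mathcal S_k=\{G_kCG_k^\top:\ C\in\mathbb S^{nk},\ C\succeq0,\ \text{the blocks } C_{i,j} \text{ satisfy (2)}\}.$$
A random vector $(w_0,\dots,w_{k-1})$ whose second moment is such a $C$ extends by zeros to a member of $\mathcal W$. Hence $\mathcal S_k$ is exactly the set of values of $\mathrm E\{z_kz_k^\top\}$ over $\mathcal W$. It is compact and convex, and it contains $\tilde\Gamma$. Inserting a null first sample shows that $\mathcal S_k\subseteq\mathcal S_{k+1}$.

The triangle inequality in $L^2$ gives, for every $\Sigma\in\mathcal S_k$,
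$$\|v\|_\Sigma\le\sum_{i<k}\|(A^i)^\top v\|_{\tilde\Gamma}\quad\forall v,\qquad\text{that is,}\qquad \mathbb B(\Sigma,r)\subseteq\sum_{i<k}A^i\mathbb B(\tilde\Gamma,r). \tag{7}$$

Define $T_k(P)=\max_{\Sigma\in\mathcal S_k}\operatorname{tr}(P\Sigma)$. The set of symmetric matrices whose blocks satisfy (2) has $\frac12I\otimes\tilde\Gamma\succ0$ in its relative interior. Conic duality therefore gives
$$T_k(P)=\min_{Y\succeq G_k^\top PG_k}\ \sum_{i,j<k}c_{|i-j|}\|\tilde\Gamma^{1/2}Y_{i,j}\tilde\Gamma^{1/2}\|_*. \tag{8}$$
Thus $T_k(P)\le t$ can be written as linear matrix inequalities (LMIs) in $P$, $t$ and auxiliary variables, of size polynomial in $nk$.

## 3 Probabilistic reachable and invariant sets

Two auxiliary properties come first. One describes what the disturbance can do on an event of given probability. The other is a sharp Chebyshev inequality for balls not centered at the origin.

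**Property 1.** *Let $\Sigma\in\mathcal S_k$ and $p\in(0,1)$, and let $\zeta$ be a random vector with $p\,\mathrm E\{\zeta\zeta^\top\}\preceq\Sigma$. Then there are a sequence in $\mathcal W$ and an event of probability $p$, conditionally on which $z_k$ has the law of $\zeta$.*

*Proof:* Let $z$ equal $\zeta$ with probability $p$. Otherwise, let it be a zero-mean Gaussian vector with covariance $(\Sigma-p\mathrm E\{\zeta\zeta^\top\})/(1-p)$. Then $\mathrm E\{zz^\top\}=\Sigma=G_kCG_k^\top$ for some admissible $C$.

Put $K=CG_k^\top\Sigma^+$. The matrix $C-K\Sigma K^\top$ is a Schur complement of a positive semidefinite matrix, hence positive semidefinite. Let $\xi$ be an independent zero-mean Gaussian vector with this covariance, and let $(w_0,\dots,w_{k-1})=Kz+\xi$. This vector has second moment $C$. Moreover, $G_k\xi$ has null covariance, so $z_k=\Sigma\Sigma^+z=z$ almost surely. ∎

**Remark 2.** Knowing that the disturbance has zero mean would change little. Suppose that $z_k$ falls in some set with probability $p>0$. Let $\zeta$ have the corresponding conditional law, and put $q=p/(1+p)$ and $\mu=\mathrm E\{\zeta\}$. Repeat the construction, taking $\zeta$ with probability $q$ and giving the Gaussian vector mean $-p\mu$. Since
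$$q\mathrm E\{\zeta\zeta^\top\}+(1-q)p^2\mu\mu^\top\preceq p\mathrm E\{\zeta\zeta^\top\}\preceq\Sigma,$$
its covariance can again be chosen so that $\mathrm E\{zz^\top\}=\Sigma$. The resulting sequence has zero mean. Hence a worst-case violation probability $\epsilon$ over $\mathcal W$ is at least $\epsilon/(1+\epsilon)$ over its zero-mean members.

For $P\succ0$, define
$$F_P(y,\Sigma)=y^\top Py+2\sqrt{y^\top P\Sigma Py}+\operatorname{tr}(P\Sigma),\qquad F=F_I. \tag{9}$$
This function is nondecreasing in $\Sigma$.

**Property 2.** *Let $y\in\mathbb R^n$, $\Sigma\succeq0$ and $r>0$.*

*(i) If $F(y,\Sigma/\epsilon)\le r$, then $\Pr\{|y+z|^2>r\}\le\epsilon$ whenever $\mathrm E\{zz^\top\}\preceq\Sigma$.*

*(ii) If $F(y,\Sigma/\epsilon)>r$ and $\Sigma\in\mathcal S_k$, then $\Pr\{|y+z_k|^2>r\}>\epsilon$ for some sequence in $\mathcal W$.*

*Proof:* (i) Suppose that the event $V=\{|y+z|^2>r\}$ has probability larger than $\epsilon$. Then $\mathrm E\{zz^\top\mid V\}\preceq\Sigma/\epsilon$. The Cauchy–Schwarz inequality yields the contradiction
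$$r<\mathrm E\{|y+z|^2\mid V\}\le F(y,\Sigma/\epsilon).$$

(ii) Choose $p\in(\epsilon,1)$ such that $F(y,S)>r$, where $S=\Sigma/p$. Let $\mu=Sy/\|y\|_S$, or $\mu=0$ if $\|y\|_S=0$. Then $D=S-\mu\mu^\top\succeq0$. With $m=y+\mu$ and $t=\operatorname{tr}D$, one has $|m|^2+t=F(y,S)$.

If $t=0$, take $\zeta=\mu$. Otherwise write $D=\sum_jd_je_je_j^\top$ with orthonormal $e_j$, and draw $j$ with probability $d_j/t$. The equation $s^2+2s\,m^\top e_j=t$ has two roots of opposite signs. Draw $s$ between them so that it has zero mean given $j$. Its conditional second moment is then $t$. Set $\zeta=\mu+se_j$.

In both cases, $\mathrm E\{\zeta\zeta^\top\}=\mu\mu^\top+D=S$ and $|y+\zeta|^2=|m|^2+t>r$ almost surely. Property 1 concludes the proof. ∎

### 3.1 Probabilistic reachable sets

**Definition 2 (Probabilistic reachable set).** A Borel set $\Omega$ is a $k$-step probabilistic reachable set with violation level $\epsilon$ if $\Pr\{z_k\in\Omega\}\ge1-\epsilon$ for every sequence in $\mathcal W$.

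**Proposition 2.** *Let $k\ge1$. A Borel set $\Omega$ is a $k$-step probabilistic reachable set with violation level $\epsilon$ if and only if some $Q\succeq0$ satisfies*
$$T_k(Q)\le\epsilon,\qquad\{z:z^\top Qz<1\}\subseteq\Omega. \tag{10}$$
*Among these sets, the one of least volume is $\mathbb B(\Sigma_k^\star,n/\epsilon)$, where $\Sigma_k^\star$ maximizes $\log\det\Sigma$ over $\mathcal S_k$. It is unique up to null sets.*

*Proof:* Sufficiency is Markov's inequality. For necessity, assume $\Omega\ne\mathbb R^n$, since otherwise $Q=0$ works. Let
$$\mathcal C=\operatorname{conv}\{zz^\top:z\notin\Omega\}+\{X:X\succeq0\}.$$
For $p\in(\epsilon,1)$, the convex sets $p\,\mathcal C$ and $\mathcal S_k$ are disjoint. Indeed, a common point would give a vector $\zeta$ supported outside $\Omega$ to which Property 1 applies, and hence a violation probability of at least $p$.

There is therefore a symmetric $Q_p\neq0$ with $T_k(Q_p)\le p\operatorname{tr}(Q_pX)$ for all $X\in\mathcal C$. Since $\mathcal C$ is stable under the addition of positive semidefinite matrices, $Q_p\succeq0$. Thus $T_k(Q_p)\ge\operatorname{tr}(Q_p\tilde\Gamma)>0$. Normalize so that $T_k(Q_p)=p$. Then $z^\top Q_pz\ge1$ outside $\Omega$, and the matrices $Q_p$ are bounded. Any limit point as $p\downarrow\epsilon$ satisfies (10).

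Optimality of $\Sigma_k^\star$ gives $\operatorname{tr}((\Sigma_k^\star)^{-1}(\Sigma-\Sigma_k^\star))\le0$ on $\mathcal S_k$. Hence $Q^\star=(\epsilon/n)(\Sigma_k^\star)^{-1}$ satisfies $T_k(Q^\star)=\epsilon$. Any $Q$ in (10) obeys
$$\det(Q\Sigma_k^\star)\le\big(\operatorname{tr}(Q\Sigma_k^\star)/n\big)^n\le(\epsilon/n)^n,$$
with equality throughout only for $Q=Q^\star$. The claims on the volume follow. ∎

**Remark 3.** The ellipsoids in [2, Property 2] are $\mathbb B(\Gamma_k,n/\epsilon)$, where $\Gamma_k$ bounds every member of $\mathcal S_k$ from above. All such ellipsoids contain the optimal one, and the gap can be large.

Take $c_l\equiv1$, $k\ge n$, $\tilde\Gamma=\operatorname{diag}(1,\delta^2,\dots,\delta^2)$, and let $A$ be the nilpotent shift $e_i\mapsto e_{i+1}$. By (7) and Hadamard's inequality, $\det\Sigma_k^\star\le(1+n\delta)^{2n}$. The deterministic disturbances $w_i=\pm e_1$ steer $z_k$ to any sign vector $s$, so $s^\top\Gamma_k^{-1}s\le1$. Averaging over $s$ gives $\operatorname{tr}\Gamma_k^{-1}\le1$, whence $\det\Gamma_k\ge n^n$. The ratio of the volumes is thus at least $n^{n/2}(1+n\delta)^{-n}$, for every choice of $\Gamma_k$.

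For sets built by Minkowski sums, no information on the correlation is needed.

**Proposition 3.** *Let $r>0$, and assume only that $\Gamma_{k,k}\preceq\tilde\Gamma$ for all $k$. The sets*
$$\mathcal R_{k+1}=A\mathcal R_k+\mathbb B(\tilde\Gamma,r),\qquad\mathcal R_0=\{0\}, \tag{11}$$
*satisfy $\Pr\{z_k\in\mathcal R_k\}\ge1-n/r$. If the sequence is jointly Gaussian with zero mean, this probability is at least $\chi_n^2(r)$.*

*Proof:* Let $\Sigma=\mathrm E\{z_kz_k^\top\}$. By (7), applied with $c_l\equiv1$, one has $\mathbb B(\Sigma,r)\subseteq\mathcal R_k$. The vector $z_k$ lies in the range of $\Sigma$ almost surely. The variable $z_k^\top\Sigma^+z_k$ has mean $\operatorname{rank}\Sigma\le n$, and in the Gaussian case it is chi-squared of that order. Both bounds follow. ∎

This is [2, Proposition 2] with $\tilde\Gamma$ in place of $\Gamma_w$, and without the hypothesis on the correlation. The gain is unbounded. For $A=aI$ with $a\in(0,1)$ and $c_l\equiv1$, condition (5) forces $\Gamma_w\succeq\frac{1+a}{1-a}\tilde\Gamma$.

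### 3.2 Probabilistic invariant sets

**Definition 3 (Probabilistic invariant set).** A Borel set $\Omega$ is probabilistic invariant with violation level $\epsilon$ if $\Pr\{x_k\in\Omega\}\ge1-\epsilon$ for all $k\ge1$, all sequences in $\mathcal W$ and all deterministic $x_0\in\Omega$. It is *strongly* probabilistic invariant if the same holds for every random $x_0$ with values in $\Omega$, arbitrarily dependent on the disturbance.

The first notion is that of [2,6,11]. The second is relevant when the initial state was itself produced by past disturbances.

**Property 3.** *A Borel set with $A\Omega+\mathbb B(\tilde\Gamma,n/\epsilon)\subseteq\Omega$ is strongly probabilistic invariant with violation level $\epsilon$. Conversely, every closed probabilistic invariant set with that level satisfies $A\Omega+\mathbb B(\tilde\Gamma,1/\epsilon)\subseteq\Omega$.*

*Proof:* The first inclusion implies $A^k\Omega+\mathcal R_k\subseteq\Omega$ with $r=n/\epsilon$, and Proposition 3 applies. For the converse, let $p\in(\epsilon,1)$. Property 1, with $k=1$ and any constant $\zeta\in\mathbb B(\tilde\Gamma,1/p)$, shows that $A\Omega+\zeta\subseteq\Omega$. Let $p\downarrow\epsilon$. ∎

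For centered ellipsoids, the gap between these two inclusions can be closed. From now on, $W\succ0$ and $P=W^{-1}$. In the proofs, coordinates are chosen so that $W=I$.

**Proposition 4.** *The ellipsoid $\mathbb B(W,1/\epsilon)$ is probabilistic invariant with violation level $\epsilon$ if and only if*
$$F_P(A^kx,\Sigma)\le1,\qquad\forall k\ge1,\quad \forall x\in\mathbb B(W,1),\quad \forall\Sigma\in\mathcal S_k. \tag{12}$$

*Proof:* Write $x_0=x/\sqrt\epsilon$, so that $x_k=A^kx/\sqrt\epsilon+z_k$. Since $F(A^kx/\sqrt\epsilon,\Sigma/\epsilon)=F(A^kx,\Sigma)/\epsilon$, both implications follow from Property 2 with $r=1/\epsilon$. ∎

Condition (12) does not involve $\epsilon$, so one matrix $W$ serves all levels. The same argument yields the best level under the hypotheses of [2, Proposition 3].

**Corollary 1.** *Let a sequence have a correlation bound $\Gamma_w\succ0$. Suppose that $AWA^\top+\Gamma_w\preceq W$ and $AWA^\top\preceq\lambda W$ with $\lambda\in[0,1)$. Let $r$ be such that*
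$$\epsilon=\frac{(\sqrt n+\sqrt\lambda)^2}{(1-\lambda)\,r}<1. \tag{13}$$
*Then $\Pr\{x_k\in\mathbb B(W,r)\}\ge1-\epsilon$ for all $k$ and all deterministic $x_0\in\mathbb B(W,r)$. For every $n$ and $\lambda$, these hypotheses imply no smaller level.*

*Proof:* By induction from (4), $\Sigma=\mathrm E\{z_kz_k^\top\}\preceq I-A^k(A^k)^\top$. Let $k\ge1$, $x_0=\sqrt r\,x$ with $|x|\le1$, $y=A^kx$ and $u=|y|^2\le\lambda$. Since $|(A^k)^\top y|\ge x^\top(A^k)^\top y=u$, one has $y^\top\Sigma y\le u(1-u)$. Also $\operatorname{tr}\Sigma\le n-u$. With $s=(r\epsilon)^{-1/2}$, it follows that
$$F(\sqrt r\,y,\Sigma/\epsilon)/r\le u+2s\sqrt{u(1-u)}+s^2(n-u).$$
The right side increases with $s$ and equals 1 at $s=\sqrt{1-u}/(\sqrt n+\sqrt u)$. This value decreases with $u$, and at $u=\lambda$ it is the $s$ given by (13). Property 2(i) gives the bound.

For sharpness, take $A=\sqrt\lambda\,e_1e_1^\top$, $\tilde\Gamma=\Gamma_w=I-AA^\top$ and $c_l=0$ for $l\ge1$. Every sequence in $\mathcal W$ has correlation bound $\Gamma_w$. For $k=1$, $x=e_1$ and $\Sigma=\tilde\Gamma$, all the above inequalities are equalities. Property 2(ii) then excludes any smaller level. ∎

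**Remark 4.** The preprint [2] states the level $n/((1-\lambda)r)$, which therefore cannot be guaranteed for $\lambda>0$. Its proof identifies $\mathbb B(W,r)-\mathbb B(W,\lambda r)$ with $\mathbb B(W,(1-\lambda)r)$, whereas this difference is $\mathbb B(W,(1-\sqrt\lambda)^2r)$. Amending only that step gives the level $n/((1-\sqrt\lambda)^2r)$, which exceeds (13) for $\lambda>0$.

In two cases, invariance for all $k$ is decided by a single step. The following form of the S-procedure is used. For every quadratic form $q(x,u)$,
$$\max_{|x|\le1,\,|u|\le1}q(x,u)=\min\{\tau+\sigma:\ \tau,\sigma\ge0,\ \ q(x,u)\le\tau|x|^2+\sigma|u|^2\ \ \forall x,u\}. \tag{14}$$
Indeed, the semidefinite relaxation of the left side is compact and strictly feasible, and its dual is the right side. Having two constraints, it admits an optimal solution of rank at most one [14].

Denote by $\mathcal L(P,\tau,M)$ the condition
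$$\|Ax\|_P^2+2w^\top PAx\le\tau\|x\|_P^2+w^\top Mw,\qquad\forall x,w, \tag{15}$$
which is an LMI in $(P,M)$ for fixed $\tau$.

**Proposition 5.** *(i) Let $c_l=0$ for $l\ge1$. Then $\mathbb B(W,1/\epsilon)$ is probabilistic invariant with violation level $\epsilon$ if and only if there are $\tau,\sigma\ge0$ such that*
$$\mathcal L(P,\tau,\sigma\tilde\Gamma^{-1}),\qquad\tau+\sigma+\operatorname{tr}(P\tilde\Gamma)\le1. \tag{16}$$

*(ii) For arbitrary $c_l$, it is strongly probabilistic invariant with violation level $\epsilon$ if and only if there are $\tau\ge0$ and $M\in\mathbb S^n$ such that*
$$\mathcal L(P,\tau,M),\qquad\tau+\operatorname{tr}((M+P)\tilde\Gamma)\le1. \tag{17}$$

*Proof:* (i) Put $B=\tilde\Gamma^{1/2}$. For $k=1$, and whatever the $c_l$, condition (12) reads
$$\max_{|x|\le1,\,|u|\le1}\big(|Ax|^2+2u^\top BAx\big)\le1-\operatorname{tr}\tilde\Gamma.$$
By (14), this is equivalent to (16).

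It remains to deduce (12) for all $k$. Let $G=[A^{k-1}B,\dots,B]$. In the uncorrelated case, $\Sigma\preceq GG^\top$ on $\mathcal S_k$. Moreover,
$$F(A^kx,GG^\top)=\max_{\nu\in\mathbb R^{nk},\,|\nu|=1}\|A^kx\nu^\top+G\|_F^2.$$
Fix $|x|\le1$ and $|\nu|=1$. Let $E_j\in\mathbb R^{n\times nk}$ select block $j$, for $0\le j<k$. Define $X_0=x\nu^\top$ and $X_{j+1}=AX_j+BE_j$, so that $X_k=A^kx\nu^\top+G$.

Let $\Pi_j$ be the orthogonal projector onto the span of $\nu$ and of the rows of $E_0,\dots,E_{j-1}$. Then $X_j\Pi_j=X_j$. The matrix $U_j=E_j\Pi_j$ has spectral norm at most 1, and its range is spanned by $E_j\nu$. Hence $\|U_j\|_F\le1$. Applying (15) column by column gives
$$\|X_{j+1}\|_F^2=\|AX_j\|_F^2+2\operatorname{tr}(U_j^\top BAX_j)+\operatorname{tr}\tilde\Gamma\le\tau\|X_j\|_F^2+\sigma+\operatorname{tr}\tilde\Gamma.$$
By (16) and induction, $\|X_k\|_F\le1$.

(ii) Assume (17) and let $Q=M+I$. Since $M\succeq0$, one has $Q\succ0$ and $\tau<1$. Condition (15) becomes $|Ax+w|^2\le\tau|x|^2+w^\top Qw$. For any $x_0$ in the ellipsoid,
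$$|x_k|^2\le\tau^k/\epsilon+\sum_{i<k}\tau^{k-1-i}w_i^\top Qw_i.$$
The sum has mean at most $1-\tau^k$. By Markov's inequality, it exceeds $(1-\tau^k)/\epsilon$ with probability at most $\epsilon$.

Conversely, let $\Omega=\mathbb B(I,1/\epsilon)$ be strongly probabilistic invariant. Fix a dense sequence in $\Omega$. Let $x_0$ be its first element with $Ax_0+w_0\notin\Omega$, or $0$ if there is none. Then $x_1\in\Omega$ exactly when $w_0\in\Omega-A\Omega$. This compact set is therefore a one-step probabilistic reachable set.

Proposition 2 provides $Q$ with $\operatorname{tr}(Q\tilde\Gamma)\le\epsilon$ whose ellipsoid lies in $\Omega-A\Omega$. Boundedness forces $Q\succ0$. After scaling, $|Ax+w|^2\le1$ whenever $|x|\le1$ and $w^\top Qw\le\epsilon$. By (14), there are $\tau,\sigma\ge0$ with $\tau+\sigma\le1$ and
$$|Ax+w|^2\le\tau|x|^2+(\sigma/\epsilon)\,w^\top Qw.$$
Then $M=(\sigma/\epsilon)Q-I$ satisfies (17). ∎

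The sufficiency in (ii) is a matrix-multiplier version of the argument of [10, Theorem 3.7], which concerns balls and independent disturbances. By Property 3, condition (17) holds whenever $\mathbb B(W,1/\epsilon)$ is robustly invariant for $\mathbb B(\Gamma_w,n/\epsilon)$ with $\Gamma_w\succeq\tilde\Gamma$. It thus contains the condition of [2, Property 3].

The multiplier $M$ can be eliminated when $\tau W\succ AWA^\top$. By a Schur complement, the least value of $M+P$ is then $(W-AWA^\top/\tau)^{-1}$.

For the first notion of invariance and correlated disturbances, no efficient exact test should be expected.

**Proposition 6.** *Let $c_l\equiv1$. Deciding whether $W=I$ satisfies (12), for rational $A$ and $\tilde\Gamma$, is coNP-hard. This holds even if $1/(1-\rho(A))\le4n^2$.*

*Proof:* It is NP-hard to decide whether a graph with $m\ge2$ vertices and $d$ edges has a cut of size at least $K$, where $1\le K\le d$ [4]. Let $b_1,\dots,b_m\in\mathbb R^d$ be the rows of its oriented incidence matrix, and let $b_0=0$. Then
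$$H=\max_{|v|\le1}\sum_j|b_j^\top v|=\max_{s\in\{\pm1\}^m}\Big|\sum_js_jb_j\Big|$$
is twice the square root of the maximum cut. Choose a rational $h$ of polynomial size in $[2\sqrt{K-1}+\frac1{4d},\,2\sqrt K-\frac1{4d}]$. Then $|H-h|\ge\frac1{4d}$, and the cut exists if and only if $H>h$.

Let $1/\delta\ge8m^2$ be an integer, and set
$$a=1-\delta,\quad q=1-\frac1{4m^2},\quad\eta=\frac1{4md},\quad S_k=\sum_{i<k}q^i,\quad t=\frac{2(m-\eta h)}{S_m^2}.$$
The state is $x=(x',x'')\in(\mathbb R^d)^{m+1}\times\mathbb R^{1/\delta}$, with the blocks of $x'$ numbered $0,\dots,m$. Let $J$ move block $j$ to block $j+1$ and annihilate block $m$. With $D=\operatorname{diag}(b_jb_j^\top)_{j=0}^m$, define
$$A=\operatorname{diag}(aJ,\ qI),\qquad\tilde\Gamma=\delta^2\operatorname{diag}\big(\eta^2(D+\delta^2I),\ tI\big).$$
Let $F_k$ be the maximum of the left side of (12) at step $k$. Below, the constants in $O(\cdot)$ are polynomial in $m$ and $d$. The triangle inequality in $L^2$ gives $\operatorname{tr}\Sigma\le\delta tS_k^2+O(\delta^2)$ on $\mathcal S_k$, uniformly in $k$.

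Consider first $k\le m$, and put
$$H_k=\max_{|x'|\le1}\sum_{i<k}\|(J^i)^\top J^kx'\|_D.$$
Then $H_k\le k\sqrt d$ and $H_m=H$. For $|x|\le1$ and $y=A^kx$, one has $a^{2k}-q^{2k}\ge1/(16m^2)$, and (7) gives
$$|y|^2\le a^{2k}-\frac{|x''|^2}{16m^2},\qquad\|y\|_\Sigma\le\delta\eta H_k+\delta\sqrt t\,S_k|x''|+O(\delta^2).$$
The terms in $|x''|$ contribute at most $O(\delta^2)$ to $F$. Therefore
$$F_k\le1+\delta\,(-2k+2\eta H_k+tS_k^2)+O(\delta^2).$$

For $k<m$, the bound $S_m^2\ge m(m-\frac12)$ gives $tS_k^2\le2k-k/m$. Also $2\eta H_k\le k/(2m)$. The bracket is thus at most $-1/(2m)$.

For $k=m$, the bracket equals $2\eta(H-h)$, and the bound is attained up to $O(\delta^2)$. To see this, put a maximizer $v$ of $H$ in block 0 of $x'$. At time $j-1$, for $1\le j\le m$, apply the deterministic disturbance $\delta\eta\,\mathrm{sign}(b_j^\top v)\,b_j$ to block $j$. To $x''$, apply a zero-mean disturbance that is constant in time and has covariance $\delta^2tI$.

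Finally, for $k>m$ one has $|y|\le q$ and $S_k\le4m^2$, so $F_k\le(q+O(\sqrt\delta))^2$.

If $1/\delta$ is a sufficiently large polynomial in $m$ and $d$, then (12) holds if and only if $H<h$. ∎

A convex design with a universal guarantee is nevertheless possible. Set $\theta=1/\sqrt6$. For $\tau\in(0,1)$ and $N\ge1$, consider the conditions
$$\mathcal L\big(P,\ \tau,\ \theta^2(1-\tau)\tilde\Gamma^{-1}-P\big), \tag{18}$$
$$T_k(P)\le(1-\theta)(1-\tau^k)\quad(1\le k<N),\qquad T_N(P)\le(1-\theta)(1-\tau^N)(1-\tau^{N/2})^2. \tag{19}$$
By (8), they are LMIs for fixed $\tau$.

**Proposition 7.** *Let the $c_l$ be arbitrary.*

*(i) If $P\succ0$ satisfies (18) and (19), then $\mathbb B(W,1/\epsilon)$ is probabilistic invariant with violation level $\epsilon$.*

*(ii) Let $N\ge24L$, where $L=n(1+\rho(A))/(1-\rho(A))$. If $\mathbb B(W_0,1/\epsilon)$, with $W_0\succ0$, is probabilistic invariant with violation level $\epsilon$, then (18) and (19) hold for some $\tau\in(0,1)$ and some $W$ with*
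$$\mathbb B(W,1/\epsilon)\subseteq3\,\mathbb B(W_0,1/\epsilon).$$

*Proof:* A matrix and its transpose have the same norm. Hence, for $\tau,s>0$,
$$\|Ax+w\|_P^2\le\tau\|x\|_P^2+s\|w\|_{\tilde\Gamma^{-1}}^2\ \ \forall x,w\quad\Longleftrightarrow\quad\frac{AWA^\top}{\tau}+\frac{\tilde\Gamma}{s}\preceq W. \tag{20}$$
Condition (18) is the case $s=\theta^2(1-\tau)$.

(i) With $W=I$, condition (18) gives $\|A\|^2\le\tau$ and $A\mathbb B(I,1)+\mathbb B(\tilde\Gamma,\theta^{-2})\subseteq\mathbb B(I,1)$. Let $y=A^kx$ with $|x|\le1$, and let $\Sigma\in\mathcal S_k$. By (7), $y+\mathbb B(\Sigma,\theta^{-2})\subseteq\mathbb B(I,1)$, so $|y|^2+2\|y\|_\Sigma/\theta\le1$. Since $|y|^2\le\tau^k$,
$$F(y,\Sigma)\le1-(1-\theta)(1-\tau^k)+T_k(I).$$
For $k<N$, this is at most 1 by (19).

For $k\ge N$, split the disturbance into groups of $N$ consecutive samples, starting from the most recent. Then $z_k=\sum_jA^{jN}\zeta_j$ with $\mathrm E\{\zeta_j\zeta_j^\top\}\in\mathcal S_N$. Therefore
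$$T_k(I)\le\frac{T_N(I)}{(1-\tau^{N/2})^2}\le(1-\theta)(1-\tau^k).$$
Thus (12) holds for all $k$.

(ii) Choose coordinates with $W_0=I$. If $A=0$, then (12) gives $\operatorname{tr}\tilde\Gamma\le1$, and $W=9I$, $\tau=1/3$ satisfy the conditions. Assume from now on that $A\neq0$.

*Consequences of invariance.* As shown in the proof of Proposition 5, the case $k=1$ of (12) implies (16), with some $\tau_0\in(0,1)$ in place of $\tau$. Since $|w|^2\le\operatorname{tr}(\tilde\Gamma)\|w\|_{\tilde\Gamma^{-1}}^2$, relation (20) holds for $W_0$, $\tau_0$ and $s=1-\tau_0$. That is,
$$I-AA^\top\succeq(1-\tau_0)I+\frac{\tau_0}{1-\tau_0}\tilde\Gamma. \tag{21}$$
Define
$$\delta=\max_{k\ge1}\frac{1-\|A^k\|^2}{k}\in[1-\tau_0,\,1],$$
and let $m$ attain the maximum. Choosing $x$ with $|A^kx|=\|A^k\|$ in (12) gives
$$T_k(I)\le1-\|A^k\|^2\le\min\{1,k\delta\}. \tag{22}$$

*Construction of $W$.* The powers of $A$ may contract much faster than $\|A\|$ suggests. Averaging turns this into a one-step contraction. Let $V=\frac1m\sum_{i<m}A^i(A^i)^\top$. Then $0\preceq V\preceq I$ and
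$$V-AVA^\top=\tfrac1m\big(I-A^m(A^m)^\top\big)\succeq\delta I.$$
Set
$$W=6I+3V,\qquad1-\tau=\frac{2(1-\tau_0)+\delta}{3}.$$
Then $6I\preceq W\preceq9I$, which gives the required inclusion. Also $0<\tau\le\tau_0$ and $1-\tau\ge\delta/3$. By (21),
$$W-AWA^\top\succeq9(1-\tau)I+\frac{6\tau_0}{1-\tau_0}\tilde\Gamma\succeq(1-\tau)W+\frac{6\tau}{1-\tau}\tilde\Gamma.$$
By (20), this is (18).

Next, (22) gives $T_k(P)\le\min\{1,k\delta\}/6$. By concavity,
$$1-\tau^k\ge1-e^{-k\delta/3}\ge(1-e^{-1/3})\min\{1,k\delta\}.$$
Since $(1-\theta)(1-e^{-1/3})>0.1677>1/6$, the first part of (19) holds.

*The horizon.* For complex $s$ with $|s|=1$, consider the operator Poisson kernel
$$K(s)=(I-sA)^{-1}+(I-\bar sA^\top)^{-1}-I=(I-sA)^{-1}(I-AA^\top)(I-\bar sA^\top)^{-1}.$$
The second expression shows that $K(s)\succeq0$. The first shows that $\operatorname{tr}K(s)\le L$. Hence $K(s)^2\preceq LK(s)$.

Expanding $K(s)=I+\sum_{j\ge1}(s^jA^j+\bar s^j(A^j)^\top)$ and averaging this inequality over the unit circle gives
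$$I+\sum_{j\ge1}\big(A^j(A^j)^\top+(A^j)^\top A^j\big)\preceq LI.$$
As $|A^jx|$ is nonincreasing in $j$, it follows that $k\|A^k\|^2\le L-1$ for all $k$. For $k=\lfloor2L\rfloor$, this gives $\|A^k\|^2\le1/2$. Therefore $\delta\ge1/(4L)$ and $\tau^N\le e^{-N\delta/3}\le e^{-2}$.

The last bound in (19) is then at least $(1-\theta)(1-e^{-2})(1-e^{-1})^2>0.2$, whereas $T_N(P)\le1/6$. ∎

One may thus maximize $\log\det P$ subject to (18) and (19), with a line search on $\tau$. Each problem has size polynomial in $n$ and $1/(1-\rho(A))$. The infimum over $\tau$ of the resulting volume is at most $3^n$ times that of any centered probabilistic invariant ellipsoid with the same level.

## 4 Numerical examples

The two examples of [2] are revisited. In both, $A=\left[\begin{smallmatrix}0.25&0\\0.1&0.3\end{smallmatrix}\right]$. Areas are given in units of $\pi/\epsilon$ and refer to distribution-free guarantees.

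Let $a_1\ge a_2$ be the singular values of $\tilde\Gamma^{-1/2}A\tilde\Gamma^{1/2}$. Condition (17) holds for $W=\omega\tilde\Gamma$ if, for some $\tau\in(a_1^2,1)$,
$$\frac{\tau}{\tau-a_1^2}+\frac{\tau}{\tau-a_2^2}\le\omega(1-\tau).$$
A lower bound is also available. Every nonempty probabilistic invariant set, of any shape, is a translate of a $k$-step probabilistic reachable set. By Proposition 2, its area is at least $2\sqrt{\det\Sigma}$ for every $k$ and every $\Sigma\in\mathcal S_k$.

### 4.1 Exponentially decaying correlation

Let $\alpha=0$, $\beta=1$, $\gamma=0.676$ and $\tilde\Gamma=\left[\begin{smallmatrix}7.8381&-2.3983\\-2.3983&4.2422\end{smallmatrix}\right]$. Then $a_1^2\approx0.12268$ and $a_2^2\approx0.04585$. Formula (6) gives $\kappa\le1.81$, against the factor $2.49$ obtained in [2].

The values $\tau=0.31$ and $\omega=4.10$ give an invariant ellipse of area $21.5$. The ellipse of [2] has area $32.5$ with the level stated there, and $50.6$ with the valid level (13).

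The sequence with $\Gamma_{i,j}=\gamma^{|i-j|/2}\tilde\Gamma$ has limiting second moment $\Sigma\approx\left[\begin{smallmatrix}12.687&-2.606\\-2.606&6.958\end{smallmatrix}\right]$. Hence no invariant set has area below $18.0$.

The difference grows for slow systems of high dimension. Take $A=aI$ with $a\in(0,1)$, $\tilde\Gamma=I$, $\alpha=0$ and $\beta=1$. By (7) and (4), every $\Sigma\in\mathcal S_k$ satisfies
$$\|v\|_\Sigma\le\frac{1-a^k}{1-a}|v|,\qquad\operatorname{tr}\Sigma\le n\kappa\frac{1-a^{2k}}{1-a^2}.$$
Using $2a^k\le1+a^k$, condition (12) holds for $W=R^2I$ as soon as
$$R^2\ge\frac{R}{1-a}+\frac{n\kappa}{1-a^2}.$$
By Proposition 1, the condition of [2, Property 3] requires $R\ge\sqrt{n\kappa}/(1-a)$, even with the best correlation bound. The ratio of the two radii tends to $\sqrt{n\kappa}$ as $a\to1$, so that condition has no guarantee like Proposition 7. For $n=100$, $a=0.99$ and $\gamma=0.25$, the two radii are about $182$ and $1721$.

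### 4.2 Unrestricted correlation

Let $\alpha=1$, $\beta=0$ and $\tilde\Gamma=\left[\begin{smallmatrix}0.4785&-0.7254\\-0.7254&1.5215\end{smallmatrix}\right]$. Then $a_1^2\approx0.09207$ and $a_2^2\approx0.06110$. Here $\kappa\le1.88$, against $2.48$ in [2].

The values $\tau=0.28$ and $\omega=3.85$ give an invariant ellipse of area $1.730$. The ellipse of [2] has area $2.66$ with the level stated there, and $3.92$ with (13).

A disturbance that is constant in time gives the lower bound $2\sqrt{\det\tilde\Gamma}/\det(I-A)\approx1.711$. The new ellipse is therefore within $1.1\%$ of the least area of any nonempty probabilistic invariant set.

## 5 Conclusions

For stable linear systems whose disturbance satisfies bounds on second moments and correlation, the probabilistic reachable sets and the centered probabilistic invariant ellipsoids have been characterized exactly. The reachable set of least volume is obtained by convex optimization. Invariance of a centered ellipsoid is coNP-hard to verify in general, but such ellipsoids can be designed within a factor 3 of the best one. This constant is not claimed to be optimal, and the design of minimal invariant sets of arbitrary shape is left open.

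## References

[1] L. M. Chaouach, M. Fiacchini, and T. Alamo. Stochastic model predictive control for linear systems affected by correlated disturbances. In *10th IFAC Symposium on Robust Control Design*, pages 133–138, 2022.

[2] M. Fiacchini and T. Alamo. Probabilistic reachable and invariant sets for linear systems with correlated disturbance. arXiv:2004.06960, April 2020.

[3] M. Fiacchini and T. Alamo. Probabilistic reachable and invariant sets for linear systems with correlated disturbance. *Automatica*, 132:109808, 2021.

[4] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[5] U. D. Hanebeck, K. Briechle, and J. Horn. A tight bound for the joint covariance of two random vectors with unknown but constrained cross-correlation. In *IEEE Conference on Multisensor Fusion and Integration for Intelligent Systems*, 2001.

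[6] L. Hewing, A. Carron, K. P. Wabersich, and M. N. Zeilinger. On a correspondence between probabilistic and robust invariant sets for linear systems. In *European Control Conference*, pages 1642–1647, 2018.

[7] L. Hewing and M. N. Zeilinger. Stochastic model predictive control for linear systems using probabilistic reachable sets. In *IEEE Conference on Decision and Control*, pages 5182–5188, 2018.

[8] C. Karam, M. Tacchi-Bénard, and M. Fiacchini. Probabilistic reachable set estimation for saturated systems with unbounded additive disturbances. arXiv:2504.03443, 2025.

[9] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[10] M. Kishida. Risk-aware stability, ultimate boundedness, and positive invariance. arXiv:2204.07329, 2022.

[11] E. Kofman, J. A. De Doná, and M. M. Seron. Probabilistic set invariance and ultimate boundedness. *Automatica*, 48(10):2670–2676, 2012.

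[12] A. W. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31(4):1001–1014, 1960.

[13] A. Mesbah. Stochastic model predictive control: An overview and perspectives for future research. *IEEE Control Systems Magazine*, 36(6):30–44, 2016.

[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

[15] L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49(1):52–64, 2007.

[16] K. Wang, K. T. Hoang, and S. Gros. Robustifying model predictive control of uncertain linear systems with chance constraints. arXiv:2409.13032, 2024.

[17] S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198, 2013.
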